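\documentclass[runningheads]{llncs}
\usepackage{amssymb}
\usepackage{amsmath}
\allowdisplaybreaks

\begin{document}
\title{Maximising the total weight of on-time jobs when conflicts arise in a network from a minor-closed class}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{On-time jobs subject to conflicts in a network}
\institute{}
\maketitle

\begin{abstract}
Jobs with arbitrary processing times are scheduled without preemptions on $m$ identical machines. Each job occupies a connected part of a network, and jobs with overlapping parts may not run together. The total weight of the jobs meeting a common deadline is to be maximised.
The paper determines which minor-closed classes of networks admit a constant performance guarantee in polynomial time.
For fixed $m$, unless $\mathrm{P}=\mathrm{NP}$, a guarantee independent of $m$ exists exactly when the class has bounded treewidth. On planar networks, the factor $(\log m)^{1/8}$ is NP-hard for every sufficiently large $m$.
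If $m$ is a part of the input then, under randomised Gap-ETH, a constant guarantee exists exactly when the class has bounded pathwidth, and for the other classes of bounded treewidth the best order is $\log m/\log\log m$.
Without any assumption, the largest gain from preemptions is $\Theta(1)$ for bounded pathwidth, $\Theta(\log m/\log\log m)$ for the other classes of bounded treewidth, and $\Omega(\sqrt m)$ for unbounded treewidth.
All these results also hold for the makespan.
\end{abstract}

\section{Introduction}

Consider a set $N$ of $n$ jobs and $m\ge2$ identical machines. Job $j$ has a positive integer processing time $p_j$ and a positive weight $w_j$. A schedule $\sigma$ assigns to it an interval $[S_j,S_j+p_j)$ with $S_j\ge0$. No point in time may belong to more than $m$ intervals, and jobs joined in a given conflict graph must receive disjoint intervals. For a common deadline $D$, the goal is to maximise
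\[
F(\sigma)=\sum_{j:\;S_j+p_j\le D}w_j .
\]
For this objective, it is assumed that all $p_j\le D$, and tardy jobs are omitted from the schedule. The optimal value is denoted by $F^*$, and the smallest makespan of a schedule of all jobs by $C^*$.

Zinder, Berli\'nska and Peter \cite{ZBP} motivate this problem by the maintenance of a communication network, where two change requests are in conflict if they affect a common element. For arbitrary conflict graphs, they point out that the problem inherits the inapproximability of the maximum clique problem. For arbitrary processing times, they develop integer programs and heuristics. An operator, however, works with a network of a particular shape. It is therefore natural to ask which networks allow a good performance guarantee.

Accordingly, an instance below includes a graph $H$, called the \emph{network}. Each job $j$ has a \emph{region} $R_j$, which is a nonempty set of nodes inducing a connected subgraph of $H$. Two jobs are in conflict if and only if their regions intersect. The network belongs to a fixed class that is closed under taking minors, such as forests, series-parallel graphs or planar graphs.

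Three quantities are studied. The first two are the best performance guarantees of polynomial-time algorithms when $m$ is fixed and when $m$ is a part of the input. The third is the \emph{gain from preemptions}: the largest factor by which the optimum on $m$ machines improves if jobs may be interrupted at any time and resumed on any machine. It measures the quality of the preemptive optimum as a bound.

\begin{table}[t]
\caption{Results for minor-closed classes of networks, valid for both objectives. The lower bound marked $*$ assumes $\mathrm{P}\ne\mathrm{NP}$. The lower bounds marked $\dagger$ assume randomised Gap-ETH and mean that no guarantee $o(\log m/\log\log m)$ is possible.}\label{tab}
\centering
\setlength{\tabcolsep}{5pt}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{p{3.4cm}ccc}
\hline
Class & fixed $m$ & $m$ in the input & gain from preemptions\\
\hline
bounded pathwidth & $O(1)$ & $O(1)$ & $\Theta(1)$\\
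bounded treewidth,\newline unbounded pathwidth & $O(1)$ & $\Theta\big(\frac{\log m}{\log\log m}\big)^\dagger$ & $\Theta\big(\frac{\log m}{\log\log m}\big)$\\
unbounded treewidth & $\Omega\big((\log m)^{1/8}\big)^*$ & $\Omega\big(\frac{\log m}{\log\log m}\big)^\dagger$ & $\Omega(\sqrt m)$, $O(m)$\\
\hline
\end{tabular}
\end{table}

The results are collected in Table~\ref{tab}. Constant guarantees are governed by the treewidth when $m$ is fixed, and by the pathwidth when it is not. The exact orders of growth in the last row are not determined.

Section~\ref{sec:alg} proves the upper bounds. A minor-closed class of unbounded pathwidth contains all trees \cite{RS1}, and one of unbounded treewidth contains all planar graphs \cite{RS5}. Hence, it suffices to prove the lower bounds for trees and for planar networks, which is done in Sections~\ref{sec:tree} and~\ref{sec:planar}.

\section{Related work}

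For unit jobs and an arbitrary conflict graph, \cite{ZBP} gives an exact polynomial-time algorithm for $m=2$ and the guarantee $m/2$ for larger $m$. Exact methods for arbitrary processing times are studied in \cite{HTN,ZBP}. The makespan is APX-hard already on two machines \cite{EHKR}. The restriction of treewidth in \cite{BHL} concerns the conflict graph itself. In contrast, even a one-node network produces arbitrarily large cliques. The gain from preemptions in network maintenance is analysed in \cite{Abed} for objectives related to connectivity.

If the network is a path and $m\ge n$, the makespan minimisation is known as dynamic storage allocation and has constant performance guarantees \cite{BKKRT,Kierstead}. If the network is a tree, it is the interval colouring of chordal graphs. Pemmaraju, Penumatcha and Raman \cite{PPR} give the guarantee $O(\log n)$ for this problem and leave the existence of a constant guarantee open. Their work is the closest to the second row of Table~\ref{tab}. With $m=n$, that row improves their guarantee to $O(\log n/\log\log n)$ and shows that this order is optimal under randomised Gap-ETH.

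Several known ideas are used in the lower bounds. For trees, a few short jobs spoil long periods of time, as in the lower bounds for online memory allocation \cite{Bender,Robson}. Counting partial assignments is the approach of \cite{CCK,Man17,Man22} to dense subgraphs and bicliques. The use of zero-knowledge proofs for passing from one good set to a cover by good sets is due to Feige and Kilian \cite{FK}, and hiding a colouring by random permutations goes back to \cite{GMW}. For planar networks, the proof uses the partition systems of Lund and Yannakakis \cite{LY} and accumulates variance over many levels, following Halperin and Krauthgamer \cite{HK}. The additional difficulties here are that the conflicts must be realised in the plane and that a schedule is free to omit the jobs of any level.

\section{Scheduling on networks of bounded treewidth}\label{sec:alg}

For a set $J$ of jobs, let $p(J)$ and $w(J)$ be its total processing time and weight. The load of a node is the total processing time of the jobs in $J$ whose regions contain it, and $\mathrm{load}(J)$ is the largest load. The number
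\[
LB(J)=\max\{\mathrm{load}(J),\,p(J)/m\}
\]
is a lower bound on the makespan of $J$, even with preemptions. A \emph{timetable} is an assignment of intervals that respects the conflicts but ignores the number of machines.

\subsection{From timetables to schedules}

\begin{lemma}\label{lem:cut}
Let $c$ be a positive integer. A schedule of $J$ with makespan at most $cD$ yields, in polynomial time, a schedule $\sigma$ with $F(\sigma)\ge w(J)/(2c)$.
\end{lemma}
\begin{proof}
Each job either lies in one of the $c$ periods $[aD,(a+1)D)$ or runs across one of the $c-1$ points separating them. The jobs in one period can be shifted to $[0,D)$. The jobs running across one point can all start at time 0. Take the heaviest of these sets.\qed
\end{proof}

Since $p(J)\le m\,LB(J)$, sequential processing and Lemma~\ref{lem:cut} show that the gain from preemptions never exceeds $2m$. Furthermore,
\begin{equation}\label{eq:transfer}
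F^*\le w(N)/a\quad\mbox{implies}\quad C^*>(a/2-1)D .
\end{equation}
Every lower bound in this paper compares a small $F^*$ with a case in which \emph{all} jobs are on time. By (\ref{eq:transfer}), it will suffice to prove these bounds for $F$.

An inclusion-minimal family of intervals with a given union covers each point at most twice. Such a family will be called a \emph{minimal cover}. The next argument is of a kind familiar from busy time scheduling, cf.~\cite{AB}.

\begin{lemma}\label{lem:mach}
A timetable of $J$ of length $T$ yields, in polynomial time, a schedule of $J$ with makespan at most $T+3p(J)/m$.
\end{lemma}
\begin{proof}
Repeatedly remove a minimal cover of the union of the remaining intervals. The lengths $u_1\ge u_2\ge\dots$ of the successive unions satisfy $u_1\le T$ and $\sum u_i\le p(J)$. Combine the covers into consecutive groups of $g=\lfloor m/2\rfloor$. Each group needs at most $m$ machines. Delete the idle time within each group and process the groups one after another. This takes $u_1+u_{g+1}+u_{2g+1}+\dots\le T+p(J)/g$ units of time, and $g\ge m/3$.\qed
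\end{proof}

\subsection{Tree networks}

Let the network be a rooted tree. The \emph{top} of a job is the node of its region closest to the root. If jobs are listed in nondecreasing order of the depths of their tops, then every earlier job in conflict with $j$ contains the top of $j$. Greedy colouring in this order proves the first of the following two facts. The second is the theorem of Kierstead \cite{Kierstead}. Both timetables can be found in polynomial time.
\begin{itemize}
\item[(T1)] Jobs of equal length on a tree have a timetable of length $\mathrm{load}(J)$.
\item[(T2)] Arbitrary jobs on a path have a timetable of length at most $6\,\mathrm{load}(J)$.
\end{itemize}

\begin{lemma}\label{lem:few}
Suppose that at most $b$ nodes have more than one child, $\mathrm{load}(J)\le\Delta$, and $p_j\le\Delta/2^b$ for all $j\in J$. Then a timetable of $J$ of length at most $12\Delta$ can be found in polynomial time.
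\end{lemma}
\begin{proof}
Let $X$ be the set of nodes with more than one child. Its removal leaves disjoint paths, each adjacent to at most two nodes of $X$. By (T2), the jobs avoiding $X$ need time at most $6\Delta$.

The \emph{type} of any other job is $R_j\cap X$. Enlarge its region by all paths adjacent to its type. The new region is connected and depends only on the type, and the new load is at most $2\Delta$. Put $\delta=\Delta/2^b$. Concatenate the jobs of each type into blocks of length at most $2\delta$, all but one of which have length at least $\delta$. Every node is used by at most $2\Delta/\delta+2^b=3\cdot2^b$ blocks. By (T1), the blocks need time at most $3\cdot2^b\cdot2\delta=6\Delta$.\qed
\end{proof}

\begin{lemma}\label{lem:layers}
Let $\Delta\ge LB(J)$ and let $b$ be an integer with $2\le b\le m$. In polynomial time, the jobs of $J$ with $p_j\le\Delta/2^b$ can be scheduled with makespan $O(\Delta\log_b m)$, and the other jobs with makespan $O(b\Delta)$.
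\end{lemma}
\begin{proof}
By Lemma~\ref{lem:mach}, it suffices to construct timetables. The long jobs form $b$ classes $\Delta/2^a<p_j\le\Delta/2^{a-1}$. After rounding up, (T1) gives a timetable of length at most $2\Delta$ for each class.

Let $\mu(x)$ be the total processing time of the short jobs whose tops lie in the subtree rooted at $x$. Thus, $\mu(x)\le m\Delta$. Put $x$ in layer 0 if $\mu(x)\le\Delta$, and in layer $a\ge1$ if $b^{a-1}\Delta<\mu(x)\le b^a\Delta$. Assign each short job to the layer of its top and restrict its region to this layer. The restricted region is connected, because $\mu$ does not increase away from the root. No conflict within a layer is lost, because two intersecting regions share the lower of their tops.

The jobs in a connected component of layer 0 have total length at most $\Delta$ and can be processed sequentially. In a component of layer $a\ge1$, the values of $\mu$ at the leaves exceed $b^{a-1}\Delta$ and sum to at most $b^a\Delta$. Hence, there are fewer than $b$ leaves, and Lemma~\ref{lem:few} applies. Process the components of each layer in parallel, and the at most $1+\lceil\log_b m\rceil$ layers one after another.\qed
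\end{proof}

The on-time jobs will be selected using the linear program
\begin{equation}\label{eq:lp}
\max\Big\{\sum_jw_jx_j:\ \sum_{j:\,v\in R_j}p_jx_j\le D\ \ \forall v,\quad \sum_jp_jx_j\le mD,\quad 0\le x_j\le1\Big\}.
\end{equation}
It is rounded by distributing copies of jobs, as in \cite{BGNS}.

\begin{lemma}\label{lem:select}
A set $J$ with $LB(J)\le2D$, whose weight is at least one fifth of the value of (\ref{eq:lp}), can be found in polynomial time.
\end{lemma}
\begin{proof}
For an optimal $x$, take $\lceil nx_j\rceil$ copies of job $j$. Their load is at most $2nD$ and their total length is at most $2nmD$. Distribute them among $5n$ bins in nondecreasing order of the depths of their tops. A copy of $j$ goes to a bin which has load at most $D$ at the top of $j$, has total length at most $mD$, and contains no copy of $j$. These conditions exclude fewer than $2n$, $2n$ and $n$ bins, respectively, so a suitable bin exists.

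Among the jobs of a bin that use a given node, all contain the top of the last one. Hence, every bin $J$ has $LB(J)\le2D$. The heaviest bin has weight at least $\frac15\sum_jw_jx_j$.\qed
\end{proof}

\subsection{Approximation algorithms}

\begin{theorem}\label{thm:alg}
Let $k\ge1$ be fixed. For both objectives, the following schedules can be found in polynomial time, where the constants in $O(\cdot)$ are absolute.
\begin{itemize}
\item[(a)] For treewidth at most $k$, a schedule within a factor $O(k\log m/\log\log(m+2))$ of the preemptive optimum.
\item[(b)] For pathwidth at most $k$, a schedule within a factor $O(k)$ of the preemptive optimum.
\item[(c)] For treewidth at most $k$ and any fixed $m$, a schedule within a factor $O(k)$ of the nonpreemptive optimum.
\end{itemize}
\end{theorem}
\begin{proof}
Compute a tree or path decomposition of width at most $k$ \cite{Bodlaender}. Replace the network by the decomposition tree, and each region by the subtree of the bags that it meets. All conflicts are preserved, and the load of any set of jobs grows at most $k+1$ times. Therefore, in the new instance, $LB(N)$ is at most $k+1$ times the original preemptive makespan. Likewise, the value of (\ref{eq:lp}) is at least the original preemptive optimum of $F$ divided by $k+1$.

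For the makespan, take $J=N$ and $\Delta=LB(N)$. For the objective $F$, take $J$ from Lemma~\ref{lem:select} and $\Delta=2D$, and apply Lemma~\ref{lem:cut} to the resulting schedule. Lemma~\ref{lem:layers} with $b=\max\{2,\lfloor\sqrt{\log_2 m}\rfloor\}$ gives (a). Fact (T2) and Lemma~\ref{lem:mach} give (b).

For (c), call a job long if $p_j>\Delta/2^m$. Apply the above procedure to the other jobs with $b=m$, which loses a factor $O(k)$. Fewer than $m2^m$ long jobs exist in the case of the makespan, and fewer than $m2^m$ can be on time in the case of $F$. Hence, the long jobs can be scheduled optimally, subject to the original conflicts, by enumerating sequences of at most $m2^m$ jobs and starting the jobs in the order of the sequence as early as possible. Concatenate the two schedules for the makespan, and take the better one for $F$.\qed
\end{proof}

\section{Lower bounds for tree networks}\label{sec:tree}

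\subsection{Gain from preemptions}

Let $L\ge2$ and $\kappa$ be positive integers, $U$ a finite set of \emph{items}, and $Q$ a random subset of $U$.
\begin{itemize}
\item $Q$ is \emph{$\kappa$-spread} if each item belongs to $Q$ with probability at least $1/\kappa$, and each set of $\kappa$ items meets $Q$ with probability at least $3/4$.
\item $Q$ is \emph{$g$-clustered} if $U$ can be partitioned into groups of $g$ items so that the expected fraction of the groups meeting $Q$ is at most $2/L$.
\end{itemize}

Take as the network the complete $b$-ary tree with depths $0,\dots,L-1$. Let $U_i$ consist of $b^{L-i}$ disjoint copies of $U$. For $0\le i<L-1$ and $1\le a\le b$, form $Q_{i,a}\subseteq U_i$ by drawing $Q$ in every copy, all draws being independent. For each node $x$ of depth $i$ and each $u\in U_i$, introduce a job \emph{at $x$} of length $b^i$ and weight 1. Its region consists of $x$ and, for every $a$ with $u\in Q_{i,a}$, the entire subtree of the $a$th child of $x$.

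Put $P=|U|b^L$. The jobs at any node have total length $P$, and there are $P$ jobs at each depth. Thus, $n=LP$. Set $m=n$ and $D=4P$.

\begin{lemma}\label{lem:comp}
Suppose that $b\ge100\kappa^2L^2\ln n$. Each of the following holds with probability at least $1-1/n$.
\begin{itemize}
\item[(a)] If $Q$ is $\kappa$-spread, then $F^*\le32n/L$.
\item[(b)] If $Q$ is $1$-clustered, then all jobs can be completed by $D$ with preemptions.
\item[(c)] If $Q$ is $b^L$-clustered, then $F^*=n$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) A set of $2\kappa^2$ items of $U_i$ has $\kappa$ items in one copy or meets at least $2\kappa$ copies. In both cases, it meets $Q_{i,a}$ with probability at least $3/4$. By Hoeffding's inequality, except with probability $LP^{2\kappa^2}e^{-b/8}\le1/n$, every such set meets at least half of $Q_{i,1},\dots,Q_{i,b}$. Assume this.

Fix a schedule and choose a uniformly random path $x_0,\dots,x_{L-1}$ from the root to a leaf. The number of on-time jobs equals the expected total length of the on-time jobs at the nodes of this path. The leaf contributes at most $D$.

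For $i<L-1$, divide $[0,D)$ into cells of length $b^{i+1}/6$. A cell is \emph{crowded} if at least $2\kappa^2$ jobs at $x_i$ start in it. The jobs starting in the other cells contribute, over all depths, at most $12\kappa^2LD/b\le D$.

Call a job $j$ at $x_i$ \emph{marked} if some job $j^*$ at $x_i$, starting in the same cell, occupies the subtree of $x_{i+1}$. Given $x_i$, a job starting in a crowded cell is marked with probability at least $1/2$. Every point of the interval of a marked job $j$ is at distance less than $b^{i+1}/3$ from $S_{j^*}$. A job at a deeper node of the path has length at least $b^{i+1}$ and is in conflict with $j^*$, so its middle third is disjoint from $j$. Consequently, the middle thirds of all marked jobs are pairwise disjoint, and the marked jobs have total length at most $3D$. The crowded cells therefore contribute at most $6D$ in expectation, and $F^*\le8D=32n/L$.

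(b), (c) Partition each copy of $U$ into its groups. The fraction of the groups meeting $Q_{i,a}$ is an average of at least $b$ independent variables in $[0,1]$. Except with probability $bLe^{-2b/L^2}\le1/n$, all these fractions are at most $3/L$.

In case (b), every load is then at most $P+L\cdot3P/L=D$. Cut the jobs into unit pieces and apply (T1). In case (c), split each group at depth $i$ into batches of $b^{L-i}$ items. Regard the jobs of a batch at a node as one job of length $b^L$, whose region is the union of their regions. The same bound on the load holds, and (T1) applies again.\qed
\end{proof}

\begin{theorem}\label{thm:treegap}
On tree networks, the gain from preemptions is $\Omega(\log m/\log\log m)$ for both objectives.
\end{theorem}
\begin{proof}
Let $U$ have one item, which belongs to $Q$ with probability $1/L$. Then $Q$ is $L$-spread and $1$-clustered. For large $L$, Lemma~\ref{lem:comp} applies with $b=L^6$. It gives an instance with $n=L^{6L+1}$ and gain at least $L/32$ for every $m\ge n$.\qed
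\end{proof}

\subsection{Families of sets with small unions}

Randomised Gap-ETH \cite{Dinur,MR} states that, for some constants $c,\varepsilon>0$, no randomised algorithm with running time $O(2^{c\nu})$ distinguishes satisfiable 3-CNF formulas with $\nu$ variables and $O(\nu)$ clauses from those in which every assignment violates an $\varepsilon$ fraction of the clauses. By the linear-size reductions of \cite{BOT,PY}, the same then holds, with other constants, for the following problem. Given a simple graph $\Gamma$ with $\nu$ vertices, $\xi$ edges and all degrees between 1 and a constant $d$, distinguish between the cases:
\begin{itemize}
\item[] YES: $\Gamma$ is 3-colourable;
\item[] NO: every assignment of three colours leaves at least $\varepsilon\xi$ edges monochromatic.
\end{itemize}
Put $M=3\nu+\xi$. In this subsection, the constants in $O(\cdot)$ depend only on $d$ and $\varepsilon$.

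\begin{lemma}\label{lem:sets}
Let $t$ be a sufficiently large integer, $M$ sufficiently large in terms of $t$, and $g\le\exp(M/t^6)$ a positive integer. In randomised time $\exp(O(M/t))$, one can construct subsets $B_u$, $u\in U$, of a set of size $6M$, with $|U|\le\exp(M/t)$ and $|B_u|\ge M/t^2$, such that:
\begin{itemize}
\item[(a)] in the YES case, $U$ can be partitioned into groups of size $g$ so that, for all but a $1/M$ fraction of the groups, the union of their sets has size at most $M$;
\item[(b)] in the NO case, with probability at least $0.9$, the union of the sets of any $t^7$ items has size greater than $(1+t^{-4})M$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Constraints.} Introduce $M$ variables, whose values are permutations of $\{1,2,3\}$: the variables $\alpha_v,\beta_v,\gamma_v$ for each vertex, and $\tau_{vw}$ for each edge, oriented arbitrarily. A \emph{literal} is a variable together with a value. Each edge $vw$ has two constraints,
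\[
\mbox{(I)}\ \ \tau_{vw}\alpha_v\beta_v=\alpha_w\beta_w,\qquad\quad
\mbox{(II)}\ \ \tau_{vw}\gamma_v(1)\ne\gamma_w(1),
\]
which have $6^4$ and $144$ solutions, respectively. Write $\pi_v=\alpha_v\beta_v$. If both constraints hold, then $\pi_v^{-1}\gamma_v(1)\ne\pi_w^{-1}\gamma_w(1)$. So, in the NO case, every assignment violates at least $\varepsilon\xi$ constraints.

In the YES case, fix a proper colouring $\chi$. Independently at each vertex, choose $\alpha_v$ and $\beta_v$ uniformly, and then $\gamma_v$ uniformly subject to $\gamma_v(1)=\pi_v(\chi_v)$. Define $\tau_{vw}$ by (I). This random assignment satisfies all constraints and has two further properties.

First, any two variables are independent and uniform. This is immediate for the variables of vertices. The variable $\tau_{vw}$ is uniform given all choices outside either one of its ends, and no other variable involves both ends.

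Second, the assignment induces a uniform solution of each constraint. This is clear for (I). For (II), the $144$ equally likely values of $(\pi_v,\pi_w,\gamma_v,\gamma_w)$ give distinct solutions, since $\pi_v$ is determined by $\pi_v(\chi_v)=\gamma_v(1)$ and $\pi_v(\chi_w)=\tau_{vw}^{-1}\gamma_w(1)$.

\smallskip
\emph{The sets.} Say that two variables or constraints \emph{touch} if they involve a common vertex. Each touches $O(1)$ others. Put $r=\lceil M/t^2\rceil$ and $s=\lceil M/t^5\rceil$. A \emph{pattern} is a choice of $r$ variables and $s$ constraints of each kind, in which no constraint touches anything else chosen and no variable touches two other chosen variables. A \emph{view} is a pattern together with a value for each chosen variable and a solution of each chosen constraint. Each pattern has $Y=6^r(6^4\cdot144)^s$ views.

Let $|U|=MgY$. For each $u\in U$, draw a view independently and uniformly, and let $B_u$ be the set of literals that it specifies. The bounds on the sizes are immediate, and all views can be listed in time $\exp(O(Mt^{-2}\log t))$.

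\smallskip
\emph{Proof of (a).} A pattern splits into single constraints, single variables and pairs of variables, which involve disjoint sets of vertices. Hence, the random satisfying assignment contains each view with probability exactly $1/Y$. As long as $gY=|U|/M$ items remain, some assignment contains the sets of $g$ of them. Remove these items as a group, noting that an assignment has $M$ literals. Group the final remainder arbitrarily.

\smallskip
\emph{Proof of (b).} The first step is a lower bound on the number $\Pi$ of patterns. Put $r'=\lceil c'M/t^6\rceil$, where $c'=O(1)$ is large enough. A random set of $r+r'\le2r$ variables contains on average at most $r'/2$ triples in which one variable touches the other two. Thus, at least half of these sets contain an $r$-set without such triples. By double counting, the number of such $r$-sets is at least $\frac12\binom Mr/\binom{r+r'}{r'}$. The constraints can then be added one at a time, each in at least $\xi(1-O(t^{-2}))$ ways. Therefore,
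\begin{equation}\label{eq:patterns}
\Pi\ge\binom Mr\Big(\frac{\xi^s}{s!}\Big)^2\exp\big(-O(Mt^{-6}\log t)\big).
\end{equation}

Let $W$ be a set of at most $(1+t^{-4})M$ literals, of which $n_x$ belong to the variable $x$. Let $z$ be the number of variables with $n_x\ne1$, and put $\rho=r/M$. The number of ways to choose $r$ variables with values in $W$ is at most
\begin{equation}\label{eq:vars}
\frac{\prod_x(1-\rho+\rho n_x)}{\rho^r(1-\rho)^{M-r}}
\le(M+1)\binom Mr\exp\Big(\frac r{t^4}-\frac{\rho^2z}4\Big).
\end{equation}
Here $\binom Mr\rho^r(1-\rho)^{M-r}\ge1/(M+1)$ is used, together with $\ln(1+y)\le y-y^2/4$ for $-1<y\le1$.

All but $O(z)$ constraints involve only variables with $n_x=1$. Hence, $W$ contains in total at most $(2-\varepsilon)\xi+O(z)$ solutions of constraints. By the inequality of arithmetic and geometric means, the number of ways to choose $s$ solutions of each kind is at most
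\begin{equation}\label{eq:cons}
\Big(\frac{\xi^s}{s!}\Big)^2\exp\big(-\varepsilon s+O(z/t^5)\big).
\end{equation}
For large $t$, the term $O(z/t^5)$ is at most $\rho^2z/4$. So, by (\ref{eq:patterns})--(\ref{eq:cons}), $W$ contains at most $\Pi\exp(-3M/t^6)$ views.

The expected number of items with $B_u\subseteq W$ is therefore at most $Mg\exp(-3M/t^6)\le\exp(-M/t^6)$. By independence, there are $t^7$ such items with probability at most $e^{-tM}$. The union bound over at most $2^{6M}$ sets $W$ proves (b).\qed
\end{proof}

\subsection{Inapproximability when $m$ is a part of the input}

\begin{theorem}\label{thm:treehard}
Under randomised Gap-ETH, neither objective has a polynomial-time algorithm with guarantee $o(\log m/\log\log m)$ on tree networks, even if all weights are equal and $m=n$.
\end{theorem}
\begin{proof}
Take the sets of Lemma~\ref{lem:sets}. The integers $g$ and $2\le L\le M$ are specified below. Put $\eta=t^{-4}$ and $\theta=\eta/(12t^7)$, and let $h$ be the smallest integer with $(1+\eta/2)^h\ge2L$. Select each $h$-tuple of literals independently with probability $1/(LM^h)$. Let $Q$ be the set of items $u$ for which the Cartesian power $B_u^h$ contains a selected tuple.

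In the YES case, a group whose union has size at most $M$ meets $Q$ with probability at most $1/L$. Thus, $Q$ is $g$-clustered.

In the NO case, assume the conclusion of Lemma~\ref{lem:sets}(b). For $A\subseteq U$ with $|A|\ge t^7$, call a literal \emph{popular} if it belongs to $B_u$ for at least $\theta|A|$ items $u\in A$. The sets of $t^7$ random distinct items of $A$ contain on average at most $6Mt^7\theta=\eta M/2$ unpopular literals. Hence, at least $(1+\eta/2)M$ literals are popular. Fixing a popular first coordinate and passing to the items whose sets contain it, one obtains by induction on $i$ that
\[
|A|\ge t^7\theta^{-i}\quad\mbox{implies}\quad\Big|\bigcup_{u\in A}B_u^i\Big|\ge\big((1+\eta/2)M\big)^i .
\]
So, every set of at least $t^7\theta^{-h}$ items meets $Q$ with probability at least $1-e^{-2}$. A single item belongs to $Q$ with probability at least $t^{-2h}/(2L)$. For fixed $t$, one has $h=O(\log M)$, and so $Q$ is $M^a$-spread for an integer $a$ depending only on $t$.

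Now set $\kappa=M^a$, $b=M^{2a+4}$, $L=\lfloor M/(t^6\ln b)\rfloor$ and $g=b^L$. The instance of Lemma~\ref{lem:comp} has
\[
\exp\big(M/(2t^6)\big)\le n\le\exp(2M/t),
\]
satisfies the condition on $b$, and is constructed in time $\exp(O(M/t))$. With probability greater than $2/3$, it has $F^*=n$ in the YES case and $F^*\le32n/L$ in the NO case.

For every fixed $t$, $L=\Omega(\log n/\log\log n)$. A polynomial-time algorithm with guarantee $o(\log m/\log\log m)$ would therefore distinguish the two cases in time $\exp(O(M/t))$, where the constant in the exponent does not depend on $t$. For large $t$, this contradicts Gap-ETH.\qed
\end{proof}

\section{Lower bounds for planar networks}\label{sec:planar}

Both constructions in this section define a strict partial order $\prec$ on the jobs and put two jobs in conflict if and only if they are incomparable. Such conflicts can be realised in a planar network in polynomial time, by the construction of \cite{GRU}. Indeed, take at most $n^2$ linear extensions whose intersection is $\prec$. Draw each job as the polygonal line whose height at abscissa $i$ is its position in the $i$th extension. Two lines meet exactly when their jobs are incomparable. Placing nodes at all points of the lines with integer abscissae and at all crossings gives the network and the regions.

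\subsection{Gain from preemptions}

\begin{theorem}\label{thm:planargap}
On planar networks, the gain from preemptions is $\Omega(\sqrt m)$ for both objectives.
\end{theorem}
\begin{proof}
Put $K=\lfloor\sqrt m\rfloor$, $D=8^{K^2}$ and $n_i=D/(4^{Ki}2^{K(i-1)})$. For $1\le i\le K$, family $i$ consists of the jobs $(\omega_1,\dots,\omega_{i-1};c;x)$, where $\omega_1,\dots,\omega_{i-1}\in\{0,1\}^K$, $c\in\{1,\dots,n_i\}$, and $x$ is a binary word of length $|x|<K$. The processing time and the weight of this job both equal $4^{Ki}2^{-|x|}$. This job precedes:
\begin{itemize}
\item the jobs of family $i$ with the same $\omega_1,\dots,\omega_{i-1},c$ whose word properly extends $x$;
\item the jobs of later families with the same $\omega_1,\dots,\omega_{i-1}$ whose $\omega_i$ extends $x$.
\end{itemize}
This relation is transitive.

Divide $[0,D)$ equally among all tuples $(\omega_1,\dots,\omega_K,c_1,\dots,c_K)$. During the part of a tuple, process the $K^2$ jobs $(\omega_1,\dots,\omega_{i-1};c_i;x)$ in which $x$ is a proper prefix of $\omega_i$. These jobs form a chain, and every job receives exactly its processing time. Thus, the preemptive optimum is $w(N)=K^2D$.

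Consider a schedule without preemptions. At any time, at most $K$ jobs of the latest running family are processed, which contributes at most $KD$ to $F$. It remains to bound the processing of family $i$ while later families are running. Take a minimal cover of that time by jobs of later families. Its total length is at most $2D$.

Let $I$ be the interval of a job in the cover. The jobs of family $i$ that meet $I$ have length at most $|I|/2$, so they lie in an interval of length $2|I|$. They have the same $\omega_1,\dots,\omega_{i-1}$, and their words are prefixes of one word. Hence, those with a given $c$ have total length at most twice the length of the longest of them. Jobs with different $c$ are in conflict, so the total length is at most $4|I|$. It follows that $F^*\le KD+8KD$.\qed
\end{proof}

\subsection{Inapproximability for a fixed number of machines}

The reduction is from label cover. An instance is a regular bipartite multigraph with $q$ vertices, each having a set of labels. For each edge $e$ and each of its ends $u$, a map $\pi_{e,u}$ sends the labels of $u$ to a set $\Sigma$. A labelling satisfies $e$ if the labels of its ends have the same image. For every $\delta>0$, it is NP-hard to distinguish the YES case, where all edges can be satisfied, from the NO case, where at most a $\delta$ fraction can be satisfied. The sizes of $\Sigma$ and of the label sets depend only on $\delta$ \cite{Feige,Raz}. The usual instances are regular on each side, and cloning the vertices makes the two degrees equal without changing the optimal fraction.

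Let $\Lambda$ be the set of pairs $(u,a)$, where $a$ is a label of $u$. Partition the edges into perfect matchings. For each of these matchings and each $x:\Sigma\to\{0,1\}$, define
\[
h(u,a)=\big(e,\ x(\pi_{e,u}(a))+\mathrm{side}(u)\bmod2\big),
\]
where $e$ is the edge of the matching at $u$ and $\mathrm{side}(u)\in\{0,1\}$. The $q$ possible values are identified with $[q]=\{1,\dots,q\}$. Denote this family of functions, counted with multiplicities, by $\mathcal H$. In the YES case, a satisfying labelling is a set $\Lambda^*\subseteq\Lambda$ that every $h\in\mathcal H$ maps bijectively onto $[q]$.

\begin{lemma}\label{lem:hash}
Let $\theta,\eta\in(0,1]$, $R\ge1$ and $\delta=\frac\eta2\big(\frac{\theta\eta}{8R}\big)^2$. In the NO case, let $f:\Lambda\to[0,\infty)$ satisfy $\bar f=\frac1q\sum_\lambda f(\lambda)\le R$. For a uniform pair $(h,v)\in\mathcal H\times[q]$, put $X=\sum_{h(\lambda)=v}f(\lambda)$. Then $\mathbb EX=\bar f$ and
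\[
\Pr\big[h(\lambda)=v\mbox{ for some $\lambda$ with }f(\lambda)\ge\theta\big]\le\eta+2\Pr\big[|X-\bar f|\ge\theta/4\big].
\]
\end{lemma}
\begin{proof}
The value of $\mathbb EX$ is immediate. The pair $(h,v)$ specifies a uniform edge $e$, a uniform $x$ and a uniform bit, which are independent. For $y\in\Sigma$, let $A_y$ and $A'_y$ be the sums of $f$ over the labels with image $y$ at the two ends of $e$. The event on the left implies that, for some $y$, either $|A_y-A'_y|\ge\theta/2$ or $\min\{A_y,A'_y\}\ge\theta/2$.

For an edge of the first kind, changing $x(y)$ changes $X$ by at least $\theta/2$. So, given this edge, $|X-\bar f|\ge\theta/4$ with probability at least $1/2$.

It remains to show that at most an $\eta$ fraction of the edges are of the second kind. The vertices at which $f$ sums to more than $4R/\eta$ are incident to at most an $\eta/2$ fraction of the edges. Label the other vertices independently, choosing $\lambda$ with probability at least $f(\lambda)\eta/(4R)$. An edge of the second kind between them is satisfied with probability at least $(\theta\eta/(8R))^2$. By the choice of $\delta$, such edges form at most an $\eta/2$ fraction.\qed
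\end{proof}

In the next proof, no job carries a label. A label is the difference between the data of two jobs that run together. This allows all jobs to be on time in the YES case, although the satisfying labelling is unknown to the reduction.

\begin{theorem}\label{thm:planarhard}
For every sufficiently large fixed $m$, it is NP-hard to approximate either objective on planar networks within a factor $(\log m)^{1/8}$.
\end{theorem}
\begin{proof}
Let $K\ge2$ be the largest integer with $3K^{K^7}\le m$. Put $B=K^7$, and choose $\delta$ by Lemma~\ref{lem:hash} for $\theta=K^{-2}$, $\eta=1/B$ and $R=K$. Identify $\Lambda$ with a cyclic group.

\smallskip
\emph{Slots.} Take an auxiliary complete $K$-ary tree with levels $1,\dots,B$, the root being at level 1. Each node owns $K+1$ \emph{slots} of its level. Arrange all slots in a line recursively: the slots of the subtree of the $a$th child of a node are placed between the $a$th and $(a+1)$th slots of that node. Number the slots $1,\dots,m_0$ from left to right. Observe that $m_0\le3K^B\le m$.

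\smallskip
\emph{Jobs.} Let $\mathcal C_i=\Lambda^{m_0}\times\mathcal H^i$. An element $c_i\in\mathcal C_i$ consists of a vector $z_i$, with one coordinate for each slot, and a \emph{list} $(h_{1,i},\dots,h_{i,i})$. Put
\[
n_\ell=\prod_{i\le\ell}q|\mathcal C_i|,\qquad D=n_B .
\]
A slot of level $\ell$ has $n_\ell$ jobs of length $D/n_\ell$, one for each sequence $(c_1,v_1,\dots,c_\ell,v_\ell)$ with $c_i\in\mathcal C_i$ and $v_i\in[q]$. The jobs of all slots of one level have equal weights, which sum to 1. Thus, $w(N)=B$.

Let $j$ be a job in slot $s$ of level $\ell$, and let $j'$ be a job in slot $s'>s$, whose data are marked by primes. Let $d$ be the smallest level of the slots $s,\dots,s'$. Put $j\prec j'$ if, for every $i\le d$:
\begin{itemize}
\item[(P1)] $c_i$ and $c'_i$ have the same list;
\item[(P2)] $z_i$ and $z'_i$ agree outside the coordinates $s,\dots,s'-1$;
\item[(P3)] $h_{i,\ell}\big(z'_i[s]-z_i[s]\big)=v_i$.
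\end{itemize}
If $j\prec j'\prec j''$, the value of $d$ for $j,j''$ is the smaller of the other two values. Conditions (P1) and (P2) carry over, and so does (P3), because $z''_i[s]=z'_i[s]$. Hence, $\prec$ is a strict partial order. For fixed $m$, the construction takes polynomial time.

\smallskip
\emph{The YES case.} Index the $D$ unit periods, in lexicographic order, by the sequences of $B$ terms whose $i$th term consists of a vector $y_i\in\Lambda^{m_0}$, a list in $\mathcal H^i$, and a label $\lambda_i\in\Lambda^*$. A prefix of length $\ell$ corresponds to an interval of length $D/n_\ell$. During this interval, each slot $s$ of level $\ell$ runs the job with the lists of the prefix and with
\[
z_i[r]=\begin{cases}y_i[r]+\lambda_i&\mbox{if }r<s,\\ y_i[r]&\mbox{if }r\ge s,\end{cases}
\qquad\quad v_i=h_{i,\ell}(\lambda_i).
\]
Concurrent jobs satisfy (P1)--(P3). Since $h_{i,\ell}$ is a bijection on $\Lambda^*$, every job arises from exactly one prefix. So, all jobs are on time and $F^*=B$.

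\smallskip
\emph{The NO case: states.} Fix a schedule and rescale time so that $D=1$. Fix a slot $s$ of level $\ell$. Say that level $i<\ell$ \emph{encloses} $s$ at time $\tau$ if the ancestor at level $i$ of the owner of $s$ has, in its own slots, running jobs $j^-$ and $j^+$ to the left and to the right of $s$. The main claim is:
\begin{equation}\label{eq:claim}
\parbox{0.84\textwidth}{the total time during which $s$ runs a job and is enclosed by at least $2K^6$ levels is at most $106/K$.}
\end{equation}

An enclosing pair $j^-,j^+$ at level $i$ determines a pair $(c_k,\lambda_k)$ for each $k\le i$, as follows. The list of $c_k$ is their common $k$th list. The vector of $c_k$ agrees with $z^+_k$ in the coordinates below $s$, and with $z^-_k$ in the others. Finally, $\lambda_k=z^+_k[s]-z^-_k[s]$.

Conditions (P1) and (P2) hold at index $k$ for any two running jobs in the subtree of the ancestor at level $k$. Therefore, $(c_k,\lambda_k)$ does not depend on the choice of the enclosing pair or of its level $i\ge k$. Fill in the undetermined terms by fixed values, and call the resulting sequence $(c_k,\lambda_k)_{k<\ell}$ the \emph{state} at time $\tau$.

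A job of slot $s$ \emph{fits} a prefix $(c_k,\lambda_k)_{k\le i}$ if it has these $c_k$ and satisfies $h_{k,\ell}(\lambda_k)=v_k$ for all $k\le i$. By (P1)--(P3), a job that runs in $s$ while level $i$ encloses $s$ fits the prefix of length $i$ of the current state.

The \emph{mass} of a prefix of length $i$ is $n_i$ times the total time during which the state begins with it. A prefix is \emph{heavy} if its mass is at least $\theta$, and \emph{light} otherwise.

Take minimal covers of the times at which the ancestor at level $i$ runs jobs to the left of $s$ and to the right of $s$. Each cover has at most $2n_i$ jobs, so together they have at most $8n_i$ endpoints. Hence, at most $8n_i$ prefixes of length $i$ occur while level $i$ encloses $s$. The light ones among them occupy time at most $8\theta$. By Markov's inequality, the time during which at least $K^6$ enclosing levels have light prefixes is at most
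\begin{equation}\label{eq:light}
8\theta B/K^6=8/K .
\end{equation}

\smallskip
\emph{The NO case: few jobs fit many heavy prefixes.} Choose a job of slot $s$ uniformly, and reveal its independent data in the order
\[
c_1,\ (h_{1,\ell},v_1),\ \dots,\ c_{\ell-1},\ (h_{\ell-1,\ell},v_{\ell-1}).
\]
Let $X_i$ be the total mass of the prefixes of length $i$ that the job fits, with $X_0=1$. Once $c_i$ is revealed, let $f_i(\lambda)$ be the total mass of the prefixes of length $i$ that end with $(c_i,\lambda)$ and whose first $i-1$ terms the job fits. Then $X_i$ is the variable $X$ of Lemma~\ref{lem:hash} for $f_i$. Since $n_i=q|\mathcal C_i|n_{i-1}$, the sequence $X_0,\bar f_1,X_1,\bar f_2,X_2,\dots$ is a nonnegative martingale. The probability that it ever exceeds $K$ is at most $1/K$.

The function $\Phi(x)=x^2-(\max\{0,x-K-1\})^2$ is convex, and $0\le\Phi(x)\le3Kx$ for $x\ge0$. If $\bar f_i\le K$ and $|X_i-\bar f_i|\ge\theta/4$, then
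\[
\Phi(X_i)-\Phi(\bar f_i)-\Phi'(\bar f_i)(X_i-\bar f_i)\ge\theta^2/16 .
\]
Along the martingale, the expectation of $\Phi$ never decreases and never exceeds $3K$. Consequently,
\[
\sum_{i<\ell}\Pr\big[\bar f_i\le K\mbox{ and }|X_i-\bar f_i|\ge\theta/4\big]\le48K/\theta^2=48K^5 .
\]

If the job fits a heavy prefix of length $i$, then $h_{i,\ell}(\lambda)=v_i$ for some $\lambda$ with $f_i(\lambda)\ge\theta$. By Lemma~\ref{lem:hash}, the expected number of indices $i$ for which this happens with $\bar f_i\le K$ is at most $\eta B+96K^5\le97K^5$. Hence, the jobs that fit heavy prefixes of at least $K^6$ different lengths form at most a $98/K$ fraction of the jobs of the slot. All jobs of the slot have total length 1, so these jobs run for time at most $98/K$. Together with (\ref{eq:light}), this proves (\ref{eq:claim}).

\smallskip
\emph{The NO case: the total weight.} Choose a uniform time $\tau$ and a uniform path $x_1,\dots,x_B$ from the root of the auxiliary tree. Each step of the path selects one of the $K$ gaps between consecutive slots of $x_i$. Select such a gap uniformly at $x_B$ as well. Let $a_i$ be the fraction of the slots of $x_i$ that run a job at time $\tau$. By the choice of weights, the value of the schedule is $\mathbb E\sum_ia_i$.

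Let $e_i=1$ if $x_i$ runs jobs on both sides of the selected gap, and $e_i=0$ otherwise. Between the first and the last of $r$ busy slots, there are at least $r-1$ gaps. Thus,
\[
\mathbb E[e_i\mid\tau,x_1,\dots,x_i]\ge a_i-1/K .
\]
The slots of $x_i$ are enclosed by exactly $e_1+\dots+e_{i-1}$ levels. By (\ref{eq:claim}), the terms $a_i$ for which this number is at least $2K^6$ contribute at most $106B/K$. Over the other indices, the $e_i$ sum to at most $2K^6$, so the corresponding terms contribute at most $2K^6+B/K=3B/K$. Hence, $F^*\le109B/K$.

\smallskip
Finally, $\log m=O(K^7\log K)$. So, for large $m$, both the gap $K/109$ and the gap $K/218-1$ given by (\ref{eq:transfer}) exceed $(\log m)^{1/8}$.\qed
\end{proof}

\section{Conclusions}

For jobs occupying connected parts of a network from a minor-closed class, the paper identifies when the total weight of on-time jobs and the makespan admit constant performance guarantees. For fixed $m$, the condition is bounded treewidth, provided that $\mathrm P\ne\mathrm{NP}$. When $m$ is a part of the input, it is bounded pathwidth, provided that randomised Gap-ETH holds. Under the latter hypothesis, the algorithm of Theorem~\ref{thm:alg}(a) has the best possible order on all other classes of bounded treewidth. The gain from preemptions separates the three kinds of classes unconditionally.

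Two quantitative questions about planar networks remain open. The first is the exact gain from preemptions, which lies between $\Omega(\sqrt m)$ and $O(m)$. The second is whether a guarantee polylogarithmic in $m$ is possible for fixed $m$. By Theorem~\ref{thm:planargap}, such a guarantee cannot be proved by a comparison with the preemptive optimum.

\end{document}
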